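# A short proof that CALDERA finds all the children of a closed connected subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

When binary covariates sit on the vertices of a graph, each closed connected subgraph defines a new covariate that can be tested against a phenotype. CALDERA enumerates these subgraphs along a tree. Its main theorem states that a recursive procedure, with a separate rule at the empty root, returns exactly the children of any node. The original proof has to rearrange a sequence of extensions whenever a table of forbidden patterns blocks the search. We give a self-contained proof in which this case never arises: to reach a given child, always take the first extension that fits inside it. The same argument shows that, after a small change in the handling of the table, each child is produced exactly once.

## 1 Introduction

In bacterial genome-wide association studies, one gene may be spread over many vertices of a De Bruijn graph, so it is natural to test connected subgraphs. Only the closed connected subgraphs (CCSs) need to be considered, and the testability criterion of Tarone [1990] discards many of them. To turn this criterion into pruning, one wants a tree on the CCSs in which every child contains its parent.

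The manuscript introducing CALDERA, cited below as [M], builds such a tree by reverse search [Avis and Fukuda, 1996]; see also Roux de Bézieux et al. [2021]. Theorem 1 of [M] states that its procedure for listing children is correct. The proof fixes a child, takes a largest generated subgraph inside it, and tries to extend this subgraph. If the table of forbidden patterns rejects the extension, the proof goes back to the step that created the offending entry, inserts another vertex there, and replays the later steps.

Up to complementing the covariates, CCSs are the *connectors* of Haraguchi et al. [2019]. Haraguchi and Nagamochi [2020] enumerate connectors with polynomial delay, but along a different tree, in which parents contain their children. The work closest to our argument is that of Boley et al. [2010], who list the closed sets of a strongly accessible set system by extending, closing, and excluding the elements already tried. Assigning a solution to the first branch compatible with it is the classical idea behind such algorithms, found also in Bron and Kerbosch [1973]. We borrow this idea, but use no theorem from these papers or from [M].

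**Contributions.** We prove Theorem 1 of [M] by following a single branch of the recursion, on which the table never rejects anything. This removes both the case distinction on the table and the rearrangement. The preliminary facts come from [M], and we reprove each in a few lines. We also obtain a variant of the procedure that never repeats an output.

**Notation and goal.** Let $G=(V,E)$ be a finite undirected graph with numbered vertices. Each vertex $v$ has a *pattern* $I(v)\subseteq\{1,\dots,n\}$, the set of samples in which its covariate equals 1. Write $V_i=\{v: i\in I(v)\}$. We identify a subgraph with its vertex set $X$ and put $I(X)=\bigcup_{v\in X}I(v)$. The set $\mathrm{Ne}(X)$ consists of the vertices outside $X$ that are adjacent to a vertex of $X$.

**Definition 1.** A connected set $X$ is *closed* if $I(v)\not\subseteq I(X)$ for every $v\in\mathrm{Ne}(X)$. The family of CCSs, including $\emptyset$, is written $\mathcal C$. For a nonempty connected set $A$, the *closure* $\mathrm{cl}(A)$ is the connected component of $\{v: I(v)\subseteq I(A)\}$ that contains $A$.

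Our goal is to show that Algorithm 1 below lists the children of every element of $\mathcal C$.

## 2 Reaching every child along one branch

### 2.1 The tree over $\mathcal C$

The proofs of the numbered statements are in Supplementary S-1. The first lemma shows that our closure is the one used in [M].

**Lemma 1.** *Let $A$ be nonempty and connected. Then $\mathrm{cl}(A)$ is the unique CCS that contains $A$ and has pattern $I(A)$. It is contained in every CCS that contains $A$.*

Say that a sample *splits* $X$ if it belongs to the patterns of some, but not all, vertices of $X$.

**Definition 2.** Let $X$ be a nonempty CCS. If no sample splits $X$, its *parent* is $P(X)=\emptyset$. Otherwise let $i_X$ be the largest sample that splits $X$, and put $R(X)=X\setminus V_{i_X}$. The parent $P(X)$ is then the component of $R(X)$ that contains $\max R(X)$. The *children* of $S$ are the nonempty CCSs whose parent is $S$.

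Suppose that $\emptyset\ne S\subsetneq X$ are CCSs. Then $X$ contains a neighbor of $S$, whose pattern is not contained in $I(S)$. Some sample therefore splits $X$, and $i_X$ is defined. CALDERA tests the pair $(S,X)$ with three conditions:

- **(C1)** $i_X\notin I(S)$;
- **(C2)** $\max R(X)=\max S$;
- **(C3)** $R(X)\cap \mathrm{Ne}(S)=\emptyset$.

**Lemma 2.** *Let $\emptyset\neq S\subsetneq X$ be CCSs.*

*(a) $X$ is a child of $S$ if and only if $(S,X)$ satisfies (C1–C3).*

*(b) If $X$ is contained in a child $Y$ of $S$, then $i_X=i_Y$ and $(S,X)$ satisfies (C1–C3).*

Part (a) is Lemma 2 of [M], and part (b) condenses its Lemmas 4 and 5.

### 2.2 Listing the children

The procedure partitions $\mathrm{Ne}(X)$ into groups $G_1(X),G_2(X),\dots$ such that $I(X\cup\{v\})$ has the same value $I_k(X)$ for all $v\in G_k(X)$. The order of the groups is arbitrary. In a call, $X$ is the current subgraph, $S$ is the CCS whose children are sought, and $T$ is the table of forbidden patterns.

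**Algorithm 1** (from [M]). For $S\neq\emptyset$, run `Children(S, S, NULL, ∅)`.

```
 1  procedure Children(X, S, i, T)
 2    children ← ∅
 3    for each group G_k(X), k = 1, 2, ... do
 4      v ← a vertex of G_k(X)
 5      X' ← cl(X ∪ {v})
 6      if i is NULL then
 7        if (S, X') satisfies (C1–C3) then
 8          add X' to children
 9          add Children(X', S, i_{X'}, ∅) to children
10        end if
11      else if (S, X') satisfies (C1–C3) then
12        if i_{X'} = i and no pattern of T is contained in I(X') then
13          T' ← T ∪ {I_1(X), ..., I_{k-1}(X)}
14          add X' and Children(X', S, i_{X'}, T') to children
15        end if
16      end if
17    end for
18    return children
```

*Root rule.* For $S=\emptyset$, go through the vertices $v\in V$, and output $\mathrm{cl}(\{v\})$ if no sample splits it and $v$ is its largest vertex.

This presentation makes three conventions of [M] explicit.

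1. Every accepted candidate $X'$ is recorded in the output.
2. Line 11 tests $X'$ against the prospective parent $S$, as the proof in [M] does.
3. The root needs its own rule, because $\emptyset$ has no neighbors. The rule above spells out the initialization described in Section S-1.2 of [M].

**Theorem 1.** *Let $S\in\mathcal C$. Algorithm 1, with the root rule when $S=\emptyset$, terminates, and the set it returns is exactly the set of children of $S$.*

The idea is as follows. To reach a child $Y$, follow at each step the first group whose pattern is contained in $I(Y)$. The table receives only patterns of earlier groups. None of these is contained in $I(Y)$, so none can block a subgraph of $Y$.

### 2.3 Avoiding repetitions

Theorem 1 concerns the returned set, and Algorithm 1 may add the same child to it several times (Section 3). A small change prevents this.

**Proposition 1.** *Modify Algorithm 1 as follows. In each iteration, compute the table $T'$ of line 13 before any test. In both branches, also require that no pattern of $T'$ be contained in $I(X')$, and pass $T'$ to the recursive call. Then, for every $S\in\mathcal C$, the modified algorithm produces each child of $S$ exactly once, and nothing else.*

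## 3 An example

Take the path $v_1 - v_3 - v_2$, with $I(v_1)=\{2,4\}$, $I(v_2)=\{3,4\}$ and $I(v_3)=\{1\}$. The children of $S=\{v_3\}$ are $\{v_1,v_3\}$, $\{v_2,v_3\}$ and $V$. Order the groups of $S$ as $\{v_1\},\{v_2\}$.

For the child $V$, our proof follows the branch $S\subsetneq\{v_1,v_3\}\subsetneq V$. Algorithm 1 reaches $V$ a second time through $\{v_2,v_3\}$, because line 9 passes an empty table. In the variant of Proposition 1, that call receives the pattern $\{1,2,4\}$ and rejects $V$.

## 4 Discussion

The proof in [M] takes a largest subgraph among all those generated inside the target $Y$. It then has no control over the accompanying table, and must repair the sequence of extensions. We maximize only over calls whose table has no pattern contained in $I(Y)$. The first extension that fits inside $Y$ preserves this property, so nothing needs repair. The argument holds for any order of the groups and any choice of their representatives. It concerns correctness only, and we make no claim about running time.

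## References

[M] Manuscript introducing CALDERA, with supplementary Sections S-1 to S-5. All statement numbers and comparisons refer to this version, in which Theorem 1 is stated in Section 2.3 and proved in Section S-1.4.

D. Avis and K. Fukuda. Reverse search for enumeration. *Discrete Applied Mathematics*, 65:21–46, 1996.

M. Boley, T. Horváth, A. Poigné and S. Wrobel. Listing closed sets of strongly accessible set systems with applications to data mining. *Theoretical Computer Science*, 411:691–700, 2010.

C. Bron and J. Kerbosch. Algorithm 457: finding all cliques of an undirected graph. *Communications of the ACM*, 16:575–577, 1973.

K. Haraguchi, Y. Momoi, A. Shurbevski and H. Nagamochi. COOMA: a components overlaid mining algorithm for enumerating connected subgraphs with common itemsets. *Journal of Graph Algorithms and Applications*, 23(2):434–458, 2019.

K. Haraguchi and H. Nagamochi. Design of polynomial-delay enumeration algorithms in transitive systems. arXiv:2004.01904, 2020.

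H. Roux de Bézieux, L. Lima, F. Perraudeau, A. Mary, S. Dudoit and L. Jacob. CALDERA: finding all significant de Bruijn subgraphs for bacterial GWAS. bioRxiv, doi:10.1101/2021.11.05.467462, 2021.

R. E. Tarone. A modified Bonferroni method for discrete data. *Biometrics*, 46:515–522, 1990.

## S-1 Proofs

We repeatedly use the fact that a connected set which meets both a set $A$ and its complement contains a vertex of $\mathrm{Ne}(A)$.

### S-1.1 Lemma 1: the closure is the smallest closed superset

By construction, $\mathrm{cl}(A)$ is connected, has pattern $I(A)$, and has no neighbor whose pattern lies in $I(A)$. So it is a CCS.

Let $Y\supseteq A$ be a CCS. If $\mathrm{cl}(A)\not\subseteq Y$, then $\mathrm{cl}(A)$ contains some $v\in\mathrm{Ne}(Y)$. This gives $I(v)\subseteq I(A)\subseteq I(Y)$, although $Y$ is closed. Hence $\mathrm{cl}(A)\subseteq Y$. If moreover $I(Y)=I(A)$, then $Y\subseteq\mathrm{cl}(A)$ by Definition 1, which proves uniqueness. ∎

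### S-1.2 Lemma 2: conditions (C1–C3) characterize children and are inherited

(a) Condition (C1) says that $S\subseteq R(X)$. Given this, (C3) says that the connected set $S$ is a whole component of $R(X)$, and (C2) says that it is the component containing $\max R(X)$.

(b) The connected set $X$ contains some $u\in\mathrm{Ne}(S)$. By (a), the pair $(S,Y)$ satisfies (C3) and (C1), so $i_Y\in I(u)\setminus I(S)$. Thus $i_Y$ splits $X$. Every sample that splits $X$ also splits $Y$, so $i_X=i_Y$. It follows that $S\subseteq R(X)\subseteq R(Y)$, and each of (C1–C3) passes from $(S,Y)$ to $(S,X)$. ∎

### S-1.3 Theorem 1: Algorithm 1 returns exactly the children

**The root.** Every output of the root rule has parent $\emptyset$. Conversely, if $P(Y)=\emptyset$, then all vertices of $Y$ have pattern $I(Y)$. Lemma 1 gives $Y=\mathrm{cl}(\{\max Y\})$, so $Y$ is output.

**Main proof.** Let $S\ne\emptyset$. The recursion terminates because its first argument grows strictly. Every output is a CCS that strictly contains $S$ and has passed (C1–C3), so it is a child of $S$ by Lemma 2(a).

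Now fix a child $Y$ of $S$. Say that a call $\mathrm{Children}(X,S,i,T)$ is *good* if

$$X\subsetneq Y\quad\text{and}\quad\text{no pattern of }T\text{ is contained in }I(Y).$$

The initial call is good. Among the good calls made during the run, choose one with $|X|$ largest. The connected set $Y$ contains a neighbor of $X$, so $I_k(X)\subseteq I(Y)$ for some $k$. **Take the least such $k$**, and let $v$ and $X'$ be the vertex and the candidate of iteration $k$.

*The candidate lies in $Y$.* The vertex $v$ is adjacent to $X\subseteq Y$, and $I(v)\subseteq I(Y)$. Since $Y$ is closed, $v\in Y$. Lemma 1 then gives $X'\subseteq Y$.

*The candidate is accepted.* By Lemma 2(b), the pair $(S,X')$ satisfies (C1–C3), which is all that the initial call requires. In any other call we have $S\subsetneq X$ and $i=i_X$, so Lemma 2(b) gives $i=i_Y=i_{X'}$. Also, no pattern of $T$ is contained in $I(X')$, because $I(X')\subseteq I(Y)$. The test of line 12 is therefore passed.

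*The candidate is $Y$.* The recursive call on $X'$ receives either the empty table or
$$T'=T\cup\{I_1(X),\dots,I_{k-1}(X)\}.$$
No pattern of $T'$ is contained in $I(Y)$, since the chosen call is good and $k$ is least. If $X'\neq Y$, the call on $X'$ would be good, contradicting the maximality of $|X|$. Hence $X'=Y$, and $Y$ is output. ∎

### S-1.4 Proposition 1: the variant produces each child once

The root rule produces a child $Y$ only from $v=\max Y$, so let $S\ne\emptyset$. The proof of Theorem 1 applies to the variant: the candidate chosen there also passes the added test, because no pattern of $T'$ is contained in $I(Y)\supseteq I(X')$. It remains to exclude repetitions.

Suppose that $Y$ is produced through a chain of accepted candidates $S=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_r=Y$, where $X_{t+1}$ comes from group $k_t$ of $X_t$. Then $I_{k_t}(X_t)=I(X_{t+1})\subseteq I(Y)$. For $j<k_t$, the pattern $I_j(X_t)$ belongs to the table against which $Y$ was tested, so it is not contained in $I(Y)$.

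Thus $k_t$ is the least index $k$ with $I_k(X_t)\subseteq I(Y)$. Starting from the initial call, every step of the chain is determined by $Y$, so $Y$ is produced only once. ∎
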